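\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\tp}{^{\mathsf{T}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\newcommand{\step}[1]{\medskip\noindent\textit{\textbf{Step #1:}}}

\begin{document}
\title{Linear Contextual Bandits with an Unknown Feature Map}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $K$-armed contextual bandit whose mean reward is linear in a known $d$-dimensional feature map can be played for $T$ rounds with regret of order $\sqrt{dT}$. If the learner only knows that one of $M$ candidate maps is correct, the best available guarantee with logarithmic dependence on $M$ is $\sqrt{KdT}$. We prove that, for $M\ge K$ and $T\ge Kd$, the minimax regret is $\sqrt{dT}+d^{1/4}\sqrt{KT}$, up to powers of $\log(MT)$. Thus, not knowing the map is free when $K\le\sqrt d$. We also find all optimal trade-offs when the dimension $d_*$ of the correct map is unknown. They form the family $B+\sqrt{d_*T}+KT\sqrt{d_*}/B$, indexed by a budget $B$. Our algorithm runs in polynomial time, allows any context sequence fixed in advance, and needs only a variance bound on the noise.
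\end{abstract}

\section{Introduction}

In each round $t=1,\dots,T$ of a contextual bandit problem, a learner sees a context $x_t$, chooses an arm $a_t\in\{1,\dots,K\}$, and observes a reward $y_t(a_t)$ with mean $f_0(x_t,a_t)$. Its regret is
\[
\mathrm{Reg}=\E\sum_{t=1}^T\Bigl(\max_a f_0(x_t,a)-f_0(x_t,a_t)\Bigr).
\]
We suppose that the learner has feature maps $\phi_1,\dots,\phi_M$ of dimensions $d_1,\dots,d_M$, and that
\[
f_0(x,a)=\theta_*\tp\phi_{m_*}(x,a)
\]
for an unknown index $m_*$ and an unknown vector $\theta_*$. The other maps may be arbitrarily wrong. This problem is called feature, representation, or model selection. It arises whenever several embeddings of the same data are available.

Suppose first that every map has dimension $d$, and ignore logarithms. A learner who knows $m_*$ has regret $\sqrt{dT}$. There are two standard ways to proceed without this knowledge.
\begin{enumerate}
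\item[(A)] Concatenate the maps and run a linear bandit algorithm. The regret is $\sqrt{MdT}$.
\item[(B)] Aggregate $M$ online regressions and explore by inverse gap weighting. The regret is $\sqrt{KdT}$.
\end{enumerate}
The standard lower bounds give only $\sqrt{(K+d)T}$ when $M\ge K$. The obstacle to closing this gap is that the rate $\sqrt{dT}$ comes from exploring the arms that are informative for one particular map. Different maps may call for different arms, so (A) and (B) spread their exploration over all maps or all arms.

We use the fact that a fit can be checked with fewer observations than it takes to compute one. The algorithm fits one map at a time, and it checks all maps on a thin uniform sample of the arms. Up to rounding the dimensions, the working map is a random solution of
\[
\mbox{(C):}\qquad \min_m\ d_m\qquad\mbox{subject to}\qquad U(m,m')\le 2\sigma(m,m')\quad\mbox{for all }m',
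\]
among the maps that have not been rejected earlier. Here $U(m,m')$ estimates the squared bias of the fit based on $\phi_m$, and $\sigma(m,m')$ is the noise level of this estimate. The estimate is valid if either of the two maps is correct. Hence $m_*$ is feasible, which bounds the dimension of the working map, and the constraint with $m'=m_*$ bounds its bias. At accuracy $\Delta$, fitting takes about $d/\Delta^2$ observations and checking takes about $K\sqrt d/\Delta^2$. We show that both terms are necessary.

\paragraph{Literature Review.} For a known map and contexts fixed in advance, the rate $\sqrt{dT}$ is due to Auer (2002) and Chu et al.\ (2011), with sharper logarithms in Li et al.\ (2019). Jin (2026) studies adaptively chosen action sets, which we do not consider. Agarwal et al.\ (2017) combine $M$ bandit algorithms at a cost polynomial in $M$ and raise the question of logarithmic dependence. Approach (B) achieves it at the price of a factor $\sqrt K$; see Foster and Rakhlin (2020) and Moradipari et al.\ (2022). Kassraie et al.\ (2023) achieve it under an eigenvalue condition, and Tirinzoni et al.\ (2023) study instance-dependent asymptotics. To our knowledge, the minimax dependence on $K$ and $d$ has remained open.

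Foster et al.\ (2019, 2020) ask whether the regret can also adapt to the complexity of the correct model. For nested linear maps, independent contexts, and an eigenvalue condition, Foster et al.\ (2019) obtain regret $T^{2/3}(Kd_{m_*})^{1/3}$. Their idea of testing a model with about $\sqrt d$ observations, which builds on Kong and Valiant (2018), is the closest precedent for ours. Krishnamurthy et al.\ (2024) also use misspecification tests. Lower bounds on the cost of adaptation are given by Lattimore (2015) for multi-armed bandits, Zhu and Nowak (2022) for linear bandits with many arms, and Marinov and Zimmert (2021) for finite policy classes.

Our proofs adapt several known devices. Problem (C) is a discrepancy principle (Morozov, 1966). The argument that a feasible truth bounds the complexity of the minimizer appears in this form in Lim (2025) for convex regression. We also use the layered elimination of Auer (2002), a randomized form of halving (Littlestone, 1988), outlier removal (Dunagan and Vempala, 2004), online leverage sampling (Cohen et al., 2016), and the leave-out correction of quadratic forms (Kline et al., 2020). Our lower bound combines the safe-arm argument of Lattimore (2015) with the $\sqrt d$ detection boundary in regression (Ingster et al., 2010), which we prove under adaptive sampling.

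\paragraph{Main Contributions of This Paper.}
\begin{enumerate}
\item[(1)] The minimax rate: For $M\ge K$ and $T\ge Kd$, the minimax regret is $\sqrt{dT}+d^{1/4}\sqrt{KT}$ up to logarithms. This improves both the upper and the lower bound by polynomial factors.
\item[(2)] The cost of an unknown dimension: We give a one-parameter family of algorithms such that every algorithm is matched by one member, up to logarithms, at all dimensions $d\le T/K$ simultaneously.
\item[(3)] Weak assumptions: The upper bound needs no eigenvalue condition, no nesting, and no distribution on the contexts. The noise variances may be unknown and unequal.
\end{enumerate}

\paragraph{Organization of This Paper.} Section 2 constructs the algorithm, and Section 3 states the regret bounds. Section 4 compares the rates, and Section 5 lists the remaining questions. All proofs are in the appendices.

\paragraph{Notation and Definitions.} We assume $2\le K\le T$ and put
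\[
d_*=d_{m_*},\qquad \lambda=T^{-2},\qquad L=\lceil 10\log_2(MT)\rceil .
\]
We write $u\lesssim v$ if $u\le L^cv$ for a universal constant $c$. Since $L\ge10$, this also absorbs numerical constants. We write $u\asymp v$ if $u\lesssim v\lesssim u$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. All maps satisfy $\|\phi_m\|\le1$.

Given sets of arms $A_1,\dots,A_n$, an \emph{item} is a pair $i=(t,a)$ with $a\in A_t$, and $\phi(i)$ means $\phi(x_t,a)$. Vectors and matrices indexed by items are divided into blocks by rounds, written $z_t$ and $H_{ts}$. The $s$th block column of $H$ is $H_{\cdot s}$. We call $H$ \emph{causal} if $H_{ts}=0$ whenever $s\ge t$.

\section{Formulation of the Algorithm}

Fix $n\le T$ rounds, with their contexts and nonempty arm sets $A_t$, and a tolerance $\eta\in(0,1]$. Propositions \ref{p1} and \ref{p2} construct the fit, and Proposition \ref{p3} constructs the statistic in (C).

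We start with a ridge regression in which no round has much influence. Let $\Phi_1,\dots,\Phi_n$ be matrices with $d$ columns and at most $K$ rows (possibly none), each row having squared norm at most $2$. Put $S_t=\Phi_t\tp\Phi_t$ and $V(J)=\lambda I+\sum_{s\in J}S_s$. A set $J$ of rounds is \emph{$\eta$-regular} if
\[
\tr\bigl(S_sV(J)^{-1}\bigr)\le\eta\qquad\mbox{for all }s\in J .
\]
A union of regular sets is regular, so $\{1,\dots,t-1\}$ has a largest $\eta$-regular subset $J_t$. It is found by repeatedly deleting a round that violates the inequality. The sets $J_t$ increase with $t$.

Let $V_t=V(J_t)$. The \emph{leverage} of a row $\phi\tp$ of $\Phi_t$ is $\phi\tp V_t^{-1}\phi$, and $\ell_t=\tr(S_tV_t^{-1})$ is the sum of these leverages. Round $t$ is \emph{ordinary} if $\ell_t\le\eta$. The \emph{ridge matrix} is the causal matrix with blocks
\[
H_{ts}=\Phi_tV_t^{-1}\Phi_s\tp\quad\mbox{if $t$ is ordinary and }s\in J_t,\qquad H_{ts}=0\quad\mbox{otherwise.}
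\]
Its properties are proved in Appendix A.

\begin{proposition}\label{p1}
\begin{enumerate}
\item[(a)] At most $2dL/\eta$ rounds are not ordinary, and $\sum_{t\ \mathrm{ordinary}}\ell_t\le2dL$.
\item[(b)] The squared norm of each row of $H$ is at most the corresponding leverage. Moreover, $\|H\|_F^2\le2dL$ and $\|H_{\cdot s}\|_F^2\le2\eta$ for all $s$.
\item[(c)] We have $\|H\|\le3$ and, for all $z$ and $w$,
\[
\sum_{t\ \mathrm{ordinary}}\|z_t-(Hz)_t\|^2\le2\lambda\|w\|^2+2\sum_{t=1}^n\|z_t-\Phi_tw\|^2 .
\]
\end{enumerate}
\end{proposition}

The next proposition, proved in Appendix B, gives a fit that needs only a few rewards. The number $q_i^m$ will be the probability of sampling item $i$.

\begin{proposition}\label{p2}
For each $m$, one can compute a set of \emph{covered} rounds, a causal matrix $H^m$, and positive numbers $q^m_i$ with the following properties. Whether $t$ is covered, the block row $t$ of $H^m$, and the block $q^m_t$ depend only on the contexts and arm sets up to round $t$. In addition:
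\begin{enumerate}
\item[(a)] The number of rounds that are not covered is $\lesssim d_m/\eta$.
\item[(b)] The $q_i^m$ sum to at most $1$ in each round, $\sum_iq_i^m\lesssim d_m/\eta$, and $\sum_{i'}(H^m_{ii'})^2/q^m_{i'}\le2L\eta$ for every $i$.
\item[(c)] $\|H^m\|\lesssim1$, $\|H^m\|_F^2\lesssim d_m$, and $\|H^m_{\cdot s}\|_F^2\lesssim\eta$ for all $s$.
\item[(d)] If $f_i=\theta\tp\phi_m(i)$ with $\|\theta\|\le T$, then $\sum_{t\ \mathrm{covered}}\|f_t-(H^mf)_t\|^2\le2L$.
\end{enumerate}
\end{proposition}

Now fix a pair $(m,m')$, and write $H=H^m$ and $d=d_m+d_{m'}$. Let $H'$ and $H''$ be the ridge matrices of the concatenated features $(\phi_m,\phi_{m'})$ on all items, with tolerances $\eta$ and $1$, respectively. Let $\Pi$ be the coordinate projection onto the rounds that are covered for $m$ and ordinary for $H'$. Define
\[
G=(I-H)\tp\,\Pi\,(H'-H),\qquad Q(m,m')=G-D(I-H''),
\]
where $D$ is the block diagonal part of $G$. The second term of $Q$ removes products of two means from the same round, which bandit feedback cannot estimate. It replaces one factor of each such product by a prediction from earlier rounds. The next proposition is proved in Appendix C.

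\begin{proposition}\label{p3}
There is a universal constant $c_0\ge2$ for which the following holds. Suppose that $|f_i|\le1$ for all $i$, and that $f$ is linear in $\phi_m$ or in $\phi_{m'}$ with a coefficient vector of norm at most $T$. Let $0<p\le1/K$. Let $Z$ have independent blocks, with $\E Z=f$ and $\E Z_tZ_t\tp\preceq(4L/p)I$. Put
\[
b=\Pi(f-H^mf),\qquad \sigma(m,m')=L^{c_0}\Bigl(\frac{\sqrt d}{p}+Kd\eta\Bigr).
\]
Then, with probability at least $1-2^{-20}$,
\begin{equation}\label{test}
\bigl|Z\tp Q(m,m')Z-\|b\|^2\bigr|\le\tfrac12\|b\|^2+\sigma(m,m').
\end{equation}
\end{proposition}

\paragraph{The predictor with parameters $(\Delta,p)$.} This subroutine is shown a context and an arm set in each of its rounds. It predicts the mean rewards on that set, and it may then request the reward of one arm in the set. Here $0<\Delta\le1$, $0<p\le1/K$, and
\begin{equation}\label{eta}
\eta=2^{-25}L^{-2}\min\{\Delta^2,\Delta/\sqrt K\}.
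\end{equation}
Maps of dimension greater than $T$ are discarded, and all others start alive. The predictor works in phases. At the start of a phase, the \emph{candidates} are the alive maps with the smallest value of $\lceil\log_2d_m\rceil$, and the working map $\hat m$ is drawn uniformly from them. All matrices and vectors are built from the rounds of the current phase only. Each round has three steps.
\begin{enumerate}
\item[(1)] For each current item $i$, predict the median of $(H^{\hat m}Z^g)_i$ over $g=L+1,\dots,2L$. The vectors $Z^g$ are defined in (2). By causality, only their earlier blocks are needed.
\item[(2)] Draw a label $g_t$ uniformly from $\{1,\dots,2L\}$. Let $u_i^g=p$ for $g\le L$ and $u_i^g=q_i^{\hat m}$ for $g>L$. Request at most one current item, choosing $i$ with probability $u_i^{g_t}$. For all $g$ and all current $i=(t,a)$, set
\[
Z_i^g=\frac{2L\,y_t(a)}{u_i^g}\,\mathbf 1\{g_t=g\mbox{ and $i$ is requested}\}.
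\]
\item[(3)] Let $U(m,m')$ be the median of $(Z^g)\tp Q(m,m')Z^g$ over $g=1,\dots,L$. Permanently reject every alive $m$ with $U(m,m')>2\sigma(m,m')$ for some $m'$. If $\hat m$ is rejected, start a new phase.
\end{enumerate}
If no map is alive, the predictor outputs zeros and makes no requests.

\paragraph{The algorithm $\pi_B$.} Given $B\in[1,T]$, let $\bar k=\lfloor\log_2(T/B)\rfloor$. For each level $k=0,\dots,\bar k$, keep an independent predictor with
\[
\Delta_k=2^{-k},\qquad p_k=\frac{B}{KT\Delta_k}\le\frac1K .
\]
In round $t$, start from $A_t^0=\{1,\dots,K\}$. For $k=0,\dots,\bar k$, obtain the predictions $\hat f^k_t$ of level $k$ on $A_t^k$, without changing its state, and set
\[
A_t^{k+1}=\Bigl\{a\in A_t^k:\ \hat f_t^k(a)\ge\max_{a'\in A_t^k}\hat f_t^k(a')-2\Delta_k\Bigr\}.
\]
Then draw $k_t$ uniformly from $\{0,\dots,\bar k\}$. Only level $k_t$ records the round and carries out steps (2) and (3). If it requests an arm, play that arm. Otherwise, play any arm of $A_t^{\bar k+1}$ and ignore the reward. The number of arithmetic operations is polynomial in $M$ and $T$.

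\section{Main Results}

We use the following assumptions.
\begin{enumerate}
\item[A1.] The contexts are chosen before play begins, possibly at random, and are revealed one at a time.
\item[A2.] Given the contexts, the reward vectors $y_1,\dots,y_T$ are independent, with $\E y_t(a)=f_0(x_t,a)\in[-1,1]$ and $\mathrm{var}[y_t(a)]\le1$.
\item[A3.] For some $m_*$ and some $\theta_*$ with $\|\theta_*\|\le T$, we have $f_0(x_t,a)=\theta_*\tp\phi_{m_*}(x_t,a)$ for all $t$ and $a$.
\end{enumerate}
Our first theorem bounds the regret of $\pi_B$. It is proved in Appendix D.

\begin{theorem}\label{t1}
Under A1--A3, for every $B\in[1,T]$, the algorithm $\pi_B$ satisfies
\[
\mathrm{Reg}\lesssim B+\frac{KT\sqrt{d_*}}{B}+\sqrt{d_*T}+\sqrt K\,d_* .
\]
When $T\ge Kd_*$, the last term is at most $\sqrt{d_*T}$.
\end{theorem}

Let $\pi$ be any algorithm that is given $K$, $T$, and the feature maps. Let $R_\pi(d)$ be the supremum of its regret over all problems with $M$ maps that satisfy A1--A3 with $d_*\le d$. The next theorem is proved in Appendix E, using only independent and identically distributed contexts and Gaussian noise.

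\begin{theorem}\label{t2}
Let $M\ge K$ and $1\le d\le T$. There is a universal $c>0$ such that every algorithm $\pi$ satisfies
\begin{enumerate}
\item[(a)] $R_\pi(d)\ge\frac18\sqrt{T\max\{d,K\}}$;
\item[(b)] $\displaystyle R_\pi(d)\ge\frac{c}{\sqrt{\log T}}\min\Bigl\{T,\ \frac{KT\sqrt d}{R_\pi(1)}\Bigr\}$.
\end{enumerate}
\end{theorem}

Part (a) is standard, and part (b) is the new bound. Together with Theorem \ref{t1}, they give the following characterization, proved in Appendix F.

\begin{theorem}\label{t3}
Let $M\ge K$.
\begin{enumerate}
\item[(a)] For every $d\le T/K$,
\[
\inf_\pi R_\pi(d)\asymp\sqrt{dT}+d^{1/4}\sqrt{KT}.
\]
\item[(b)] For every algorithm $\pi$, there is a $B\in[1,T]$ such that, for all $d\le T/K$,
\[
R_{\pi_B}(d)\lesssim\min\Bigl\{T,\ B+\sqrt{dT}+\frac{KT\sqrt d}{B}\Bigr\}\lesssim R_\pi(d).
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{nested}
Theorem \ref{t1} applies to nested maps, but the maps used for Theorem \ref{t2}(b) are not nested. Merging the $K-1$ larger maps of Appendix E into one gives a lower bound for two nested maps of dimensions $1$ and $d\ge K$, with $\sqrt{Kd}$ in place of $K\sqrt d$. We do not determine the exact dependence on $K$ for nested families.
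\end{remark}

\section{Comparison of the Rates}

The table below shows the regret divided by $\sqrt T$, without logarithms, for $M\ge K$ maps of dimension $d$ and $T\ge Kd$.

\begin{center}
\begin{tabular}{lccc}
\toprule
 & $K=\sqrt d$ & $K=d$ & $K=d^2$\\
\midrule
Known map & $d^{1/2}$ & $d^{1/2}$ & $d^{1/2}$\\
Standard lower bound & $d^{1/2}$ & $d^{1/2}$ & $d$\\
Better of (A) and (B) & $d^{3/4}$ & $d$ & $d^{3/2}$\\
Minimax rate, Theorem \ref{t3}(a) & $d^{1/2}$ & $d^{3/4}$ & $d^{5/4}$\\
\bottomrule
\end{tabular}
\end{center}

Two choices of $B$ are natural when $d_*$ is unknown. The choice $B=\sqrt{KT}$ gives regret $\lesssim\sqrt{Kd_*T}$ for every $d_*$, which is a guarantee of the type sought by Foster et al.\ (2019). The choice $B=\min\{T,K\sqrt T\}$ gives
\[
\mathrm{Reg}\lesssim\sqrt{d_*T}+K\sqrt T\qquad\mbox{for all }d_*\le T/K .
\]
The learner then has the regret of an oracle who knows the map, plus a term that does not depend on the dimension. This term is necessary. If $R_\pi(d)\le\alpha\sqrt{dT}<cT/\sqrt{\log T}$ for even one $d$, then Theorem \ref{t2}(b) gives $R_\pi(1)\ge cK\sqrt T/(\alpha\sqrt{\log T})$.

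\section{Conclusions}

The regret of a linear contextual bandit with an unknown feature map has two parts. Fitting the correct map costs $\sqrt{dT}$, and checking the fit costs $d^{1/4}\sqrt{KT}$. The checking cost also determines the price of adapting to the dimension. Three questions are left open.
\begin{enumerate}
\item[(1)] We have not optimized the powers of $\log M$, which matter for exponentially large families.
\item[(2)] We do not know whether the term $\sqrt K\,d_*$ is needed when $T<Kd_*$.
\item[(3)] The sharp dependence on $K$ is unknown for $M<K$ and for nested maps; see Remark \ref{nested}.
\end{enumerate}

\appendix

\section{Proof of Proposition \ref{p1}}

\step{1} We prove (a). Let $N$ be the set of rounds that are not ordinary. Suppose that a nonempty $J\subset N$ is $(\eta/2)$-regular, and let $t$ be its last element. Then $S_t\preceq V(J)/2$, so $V(J\setminus\{t\})\succeq V(J)/2$. Hence $\tr(S_sV(J\setminus\{t\})^{-1})\le\eta$ for all $s\in J$. It follows that $J\setminus\{t\}\subset J_t$ and $\ell_t\le\eta$, a contradiction.

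Thus, every nonempty $J\subset N$ contains an $s$ with $\tr(S_sV(J)^{-1})>\eta/2$. Since $\det(I-X)\le e^{-\tr X}$ for $0\preceq X\preceq I$, deleting $s$ lowers $\log\det V(J)$ by at least $\eta/2$. Every set $J$ satisfies
\[
0\le\log\det(V(J)/\lambda)\le d\log(1+2KT/\lambda)\le dL .
\]
Deleting the elements of $N$ one at a time therefore gives $|N|\le2dL/\eta$.

If $t$ is ordinary, then $J_t\cup\{t\}$ is $\eta$-regular. Consequently,
\begin{equation}\label{grow}
V_{t+1}\succeq V_t+S_t\qquad\mbox{and}\qquad S_t\preceq V_t .
\end{equation}
So $\log\det V_{t+1}-\log\det V_t\ge\log(1+\ell_t)\ge\ell_t/2$, and summing proves the rest of (a).

\step{2} We prove (b). A nonzero row of $H$ with feature $\phi$ has squared norm $\phi\tp V_t^{-1}(V_t-\lambda I)V_t^{-1}\phi\le\phi\tp V_t^{-1}\phi$. With (a), this bounds $\|H\|_F^2$.

For ordinary $t$, apply $X\preceq2(I-(I+X)^{-1})$ to $X=V_t^{-1/2}S_tV_t^{-1/2}\preceq I$. By (\ref{grow}),
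\[
V_t^{-1}S_tV_t^{-1}\preceq2(V_t^{-1}-V_{t+1}^{-1}).
\]
If $H_{\cdot s}\ne0$, let $t_0$ be the first round with $s\in J_{t_0}$. Telescoping gives $\|H_{\cdot s}\|_F^2\le2\tr(S_sV_{t_0}^{-1})\le2\eta$.

\step{3} We prove (c). Let $F_t(w)=\lambda\|w\|^2+\sum_{s\in J_t}\|z_s-\Phi_sw\|^2$, with minimizer $w_t$ and minimum $F_t^*$. Then $F_t(w)=F_t^*+(w-w_t)\tp V_t(w-w_t)$. For ordinary $t$, we have $(Hz)_t=\Phi_tw_t$ and $J_t\cup\{t\}\subset J_{t+1}$. Using $S_t\preceq V_t$, we obtain for every $w$
\[
F_{t+1}(w)\ge F_t^*+\|\Phi_t(w-w_t)\|^2+\|z_t-\Phi_tw\|^2\ge F_t^*+\tfrac12\|z_t-(Hz)_t\|^2 .
\]
Since $F_t^*$ is nondecreasing and $F_1^*=0$, summing proves the displayed inequality in (c). The other block rows of $H$ vanish, so taking $w=0$ gives $\|H\|\le1+\sqrt2$. \qed

\section{Proof of Proposition \ref{p2}}

\step{1} The construction has stages $j=0,\dots,\lceil\log_2(KT)\rceil$, of which there are at most $L$. Let $\rho_j=2^j/(KT)$, and let $I_t^0$ contain all items of round $t$. At stage $j$, form the ridge matrix with tolerance $\eta$ from the features $\phi_m(i)$, $i\in I_t^j$. If $t$ is ordinary at this stage, the items with leverage at most $\eta\rho_j$ are \emph{settled}, and the others form $I_t^{j+1}$. If $t$ is not ordinary, put $I_t^{j+1}=\emptyset$.

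Call a round covered if it is ordinary at every stage. At the last stage $\rho_j\ge1$, so each item of a covered round is settled at exactly one stage. Its row in $H^m$ is its row in that stage's ridge matrix, padded with zeros. All other rows are zero. For $i$ in round $t$, put
\[
q_i^m=\frac1{2L}\sum_j\rho_j\mathbf 1\{i\in I_t^j\}.
\]
No quantity for round $t$ uses a later round. Different stages supply disjoint sets of rows, so squared norms add over the stages. Parts (a), (c), and (d) now follow from Proposition \ref{p1}, using $\lambda\|\theta\|^2\le1$ for (d).

\step{2} We prove (b). We have $\rho_0|I_t^0|\le1/T$. If $t$ is ordinary at stage $j$ with total leverage $\ell_t^j$, then
\[
\rho_{j+1}|I_t^{j+1}|\le2\ell_t^j/\eta\le2 .
\]
Hence the $q_i^m$ sum to at most $1$ in each round, and Proposition \ref{p1}(a) gives $\sum_iq_i^m\lesssim d_m/\eta$. Finally, a row settled at stage $j$ has squared norm at most $\eta\rho_j$. It is supported on items $i'$ with $q^m_{i'}\ge\rho_j/(2L)$, which proves the last bound. \qed

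\section{Proof of Proposition \ref{p3}}

\step{1} We bound the matrices. Since $\Pi(H'-H)$ is causal, the diagonal blocks of $G$ are
\[
D_t=-H_{\cdot t}\tp\,\Pi\,(H'-H)_{\cdot t}.
\]
Propositions \ref{p1}(b) and \ref{p2}(c) give $\|D_t\|_F\lesssim\sqrt\eta\,\|H_{\cdot t}\|_F$. Therefore, $\|D_t\|_F\lesssim\eta$ and $\|D\|_F\lesssim\sqrt d$. The matrices $H$, $H'$, and $H''$ have operator norm $\lesssim1$, and $\|H'-H\|_F\lesssim\sqrt d$. Thus $Q=Q(m,m')$ satisfies $\|Q\|_F\lesssim\sqrt d$. Its diagonal blocks vanish because $DH''$ is causal.

\step{2} We compute the mean. The vector $f$ is linear in the concatenated features. By Proposition \ref{p1}(c), $e'=\Pi(f-H'f)$ satisfies $\|e'\|^2\le2$. Likewise,
\[
(I-H'')f=e''+f^E,\qquad\|e''\|^2\le2,
\]
where $f^E$ equals $f$ on the at most $2dL$ rounds that are not ordinary for $H''$, and is zero elsewhere. Since $\Pi(H'-H)f=b-e'$, independence of the blocks gives
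\[
\E Z\tp QZ=f\tp Qf=\|b\|^2-b\tp e'-f\tp De''-f\tp Df^E .
\]
Because $\|f_t\|^2\le K$, both $\|D\tp f\|$ and $\|Df^E\|$ are $\lesssim\sqrt{Kd}$. Also $|f\tp Df^E|\le2dLK\max_t\|D_t\|\lesssim Kd\eta$. Hence
\begin{equation}\label{mean}
\bigl|\E Z\tp QZ-\|b\|^2\bigr|\lesssim\|b\|+\sqrt{Kd}+Kd\eta .
\end{equation}

\step{3} We bound the variance. With $\xi=Z-f$,
\[
Z\tp QZ-f\tp Qf=\xi\tp(Q+Q\tp)f+\sum_{s<t}\xi_s\tp(Q_{st}+Q_{ts}\tp)\xi_t .
\]
The terms on the right are uncorrelated, and $\E\xi_t\xi_t\tp\preceq(4L/p)I$. The variance is therefore at most
\[
\frac{4L}{p}\|(Q+Q\tp)f\|^2+2\Bigl(\frac{4L}{p}\Bigr)^2\|Q\|_F^2 .
\]
Moreover,
\[
Qf=(I-H)\tp(b-e')-D(e''+f^E),\qquad Q\tp f=(H'-H)\tp b-(I-H'')\tp D\tp f .
\]
Both vectors have norm $\lesssim\|b\|+\sqrt{Kd}$. Since $K\le1/p$, the standard deviation is $\lesssim\|b\|/\sqrt p+\sqrt d/p$.

By (\ref{mean}) and Chebyshev's inequality, with probability at least $1-2^{-20}$, the left side of (\ref{test}) is at most $L^c(\|b\|/\sqrt p+\sqrt d/p+Kd\eta)$ for a universal $c$. The inequality $L^c\|b\|/\sqrt p\le\|b\|^2/2+L^{2c}/(2p)$ finishes the proof. \qed

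\section{Proof of Theorem \ref{t1}}

The regret is at most $2T$, so we may assume $d_*\le T$. We condition on the contexts throughout.

\step{1} The vectors $Z^g$ are dependent, because each round has only one label. We first show that their medians still concentrate. The argument is an entropy inequality of the kind used by Carlen et al.\ (2006).

Let $(g_t,\omega_t)$, $t\le n$, be independent pairs with $g_t$ uniform on $\{1,\dots,2L\}$. Let $W^g$ be the sequence that records $\omega_t$ when $g_t=g$, and a blank otherwise. Consider $L$ labels $g$ and events $E_g$ determined by $W^g$, with $\PP(E_g)\le2^{-20}$. We claim that
\begin{equation}\label{median}
\PP(\mbox{at least $L/2$ of the $E_g$ occur})\le2^{-L}.
\end{equation}
For a law $\QQ\ll\PP$, let $\QQ^g$ denote the law of $W^g$. We show that
\begin{equation}\label{entropy}
\sum_g\KL(\QQ^g\|\PP^g)\le5\KL(\QQ\|\PP).
\end{equation}
First take $n=1$. Put $\psi(u)=u\log u-u+1$ and $\kappa_g=\E_\PP[\psi(d\QQ/d\PP)\mathbf 1\{g_1=g\}]$, so that $\sum_g\kappa_g=\KL(\QQ\|\PP)$. With $\nu=1/(2L)$ and $q=\QQ(g_1=g)$, the bound $\psi(u)\le(u-1)^2$ gives
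\[
\KL(\QQ^g\|\PP^g)=\kappa_g+(1-\nu)\psi\Bigl(\frac{1-q}{1-\nu}\Bigr)\le\kappa_g+2(q-\nu)^2 .
\]
The function $q\mapsto\nu\psi(q/\nu)$ has second derivative $1/q\ge1$. By Jensen's inequality, $\kappa_g\ge\nu\psi(q/\nu)\ge(q-\nu)^2/2$. This proves (\ref{entropy}) for $n=1$.

For general $n$, expand $\KL(\QQ^g\|\PP^g)$ by the chain rule. Since $\PP$ is a product measure, convexity shows that each term can only increase if we condition on the entire past instead of the past of $W^g$. Applying the case $n=1$ in each round proves (\ref{entropy}).

Now let $E$ be an intersection of at least $L/2$ of the events, with $\PP(E)>0$, and take $\QQ=\PP(\cdot\mid E)$. Each of these labels has $\KL(\QQ^g\|\PP^g)\ge20\log2$, while $\KL(\QQ\|\PP)=\log(1/\PP(E))$. Hence $\PP(E)\le2^{-2L}$, and a union bound over at most $2^L$ intersections gives (\ref{median}).

\step{2} In Steps 2--4, we study one predictor on a fixed sequence of at most $T$ contexts and arm sets. Let $f$ be the vector of mean rewards. Condition on the history before a phase and on $\hat m$, and imagine that the phase continues to the end of the sequence.

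The blocks of $Z^g$ are independent, and $\E Z^g=f$. Each block has at most one nonzero entry and $\E y_t(a)^2\le2$. Thus $\E Z^g_t(Z_t^g)\tp$ is diagonal, with entries at most $4L/u_i^g$. For $g\le L$, Proposition \ref{p3} applies to every pair containing $m_*$. For $g>L$, Proposition \ref{p2}(b) and (\ref{eta}) give
\[
\mathrm{var}[(H^{\hat m}Z^g)_i]\le8L^2\eta\le2^{-20}(\Delta/2)^2 .
\]
Apply Chebyshev's inequality and (\ref{median}), with $\omega_t$ consisting of the request and its reward. Outside an event of probability $(2MT+KT)2^{-L}\le3T^{-8}$, the following hold:
\begin{enumerate}
\item[(i)] in every round and for every pair containing $m_*$, (\ref{test}) holds with $U(m,m')$ in place of $Z\tp QZ$;
\item[(ii)] the prediction for every item $i$ is within $\Delta/2$ of $(H^{\hat m}f)_i$.
\end{enumerate}
At most $T$ phases contain a round. So (i) and (ii) hold in all phases with probability at least $1-3T^{-7}$.

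\step{3} We bound the number of phases. Given the history before a phase, let $\tau_m$ be the round in which $m$ would be rejected if the phase continued, with $\tau_m=\infty$ if there is none. These times depend only on the data with labels $g\le L$, so they are independent of $\hat m$. With probability at least $1/2$, therefore, $\tau_{\hat m}\ge\tau_m$ for at least half of the candidates $m$. In that case, either the phase is the last one or it removes at least half of the candidates.

There are at most $\log_2T+2$ values of $\lceil\log_2d_m\rceil$, and each admits at most $\log_2M+1$ such removals. The expected number of phases is thus at most $2L^2$.

\step{4} Call a round \emph{inaccurate} if some prediction in it has error greater than $\Delta$. We show that
\begin{equation}\label{count}
\E[\#\mbox{inaccurate rounds}+\#\mbox{requests}]\lesssim KpT+\frac{\sqrt{d_*}}{p\Delta^2}+\frac{d_*}{\Delta^2}+\frac{\sqrt K\,d_*}{\Delta}.
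\end{equation}
The failure event of Step 2 contributes at most $1$, so suppose that (i) and (ii) hold. For $m=m_*$, Proposition \ref{p2}(d) gives $\|b\|^2\le2L$, and hence $U(m_*,m')\le3L+\sigma(m_*,m')\le2\sigma(m_*,m')$. Thus $m_*$ is never rejected, and $d_{\hat m}\le2d_*$ in every phase.

In the next-to-last round of a phase, if there is one, $\hat m$ passed the test against $m_*$. By (i), the vector $b$ for that pair and that round satisfies $\|b\|^2\le6\sigma(\hat m,m_*)$. By (ii), each inaccurate round other than the last is not covered, or is not ordinary for $H'$, or contains an item with $|b_i|>\Delta/2$. The number of inaccurate rounds in the phase is therefore
\[
\lesssim\frac{d_*}{\eta}+\frac1{\Delta^2}\Bigl(\frac{\sqrt{d_*}}p+Kd_*\eta\Bigr).
\]
In a phase that starts with $m_*$ alive, the conditional expected number of requests with labels $g>L$ is at most $\sum_iq_i^{\hat m}\lesssim d_*/\eta$. Over all phases, the expected number of requests with labels $g\le L$ is at most $KpT$. Finally, (\ref{eta}) gives $1/\eta\lesssim1/\Delta^2+\sqrt K/\Delta$ and $K\eta/\Delta^2\le\sqrt K/\Delta$. Combining these bounds with Step 3 proves (\ref{count}).

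\step{5} We return to $\pi_B$ and fix a level $k$. Condition on all assignments $k_t$, on the randomization of the levels below $k$, and on the rewards in their rounds. The sets $A_t^k$ are then fixed, while the rewards in the rounds of level $k$ keep their original law. So (\ref{count}) applies to those rounds.

The assignment $k_t$ is independent of the predictions made in round $t$. Hence the expected number of all rounds in which level $k$ is inaccurate is $\bar k+1\le L$ times the expected number among its own rounds. Let $N_k\le T$ count all rounds in which level $k$ is inaccurate or makes a request. Substituting $p_k$ in (\ref{count}) gives
\begin{equation}\label{level}
\Delta_k\E N_k\lesssim B+\frac{KT\sqrt{d_*}}B+\min\Bigl\{T\Delta_k,\frac{d_*}{\Delta_k}\Bigr\}+\sqrt K\,d_* ,
\end{equation}
and the minimum is at most $\sqrt{d_*T}$.

If the levels below $k$ are accurate in round $t$, then induction shows that $A_t^k$ contains an optimal arm, and that all its arms are within $8\Delta_k$ of optimal. Let $k$ be the first level that is inaccurate or makes a request in round $t$, with $k=\bar k+1$ if there is none. The played arm lies in $A_t^k$. Consequently,
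\[
\mathrm{Reg}\le8T\,2^{-\bar k-1}+8\sum_{k=0}^{\bar k}\Delta_k\E N_k .
\]
The first term is at most $8B$, and (\ref{level}) bounds the rest. \qed

\section{Proof of Theorem \ref{t2}}

Each family below has at most $K$ maps, and we repeat maps to reach $M$. We write $R=R_\pi$. The noise is standard Gaussian unless stated otherwise.

\step{1} We prove (a). Let the contexts be uniform on $\{1,\dots,d\}$. Arm $1$ has the feature $e_x$, and the other arms have the feature $0$. Draw $\theta_*$ uniformly from $\{-\epsilon,\epsilon\}^d$, with $\epsilon=\frac12\sqrt{d/T}$. Changing one sign changes the law of the history by a divergence of at most $2\epsilon^2T/d=1/2$. By Pinsker's inequality, the learner plays a suboptimal arm with probability at least $1/4$ in each round. Thus $R(d)\ge\epsilon T/4=\sqrt{dT}/8$.

Next take $\phi_m(x,a)=\mathbf 1\{a=m\}$ for $m\le K$. When all means are zero, some arm $m$ is played at most $T/K$ times on average. Raising its mean to $\frac12\sqrt{K/T}$ gives a divergence of at most $1/8$. The arm is then played at most $T/K+T/4\le3T/4$ times on average, so $R(1)\ge\sqrt{KT}/8$. This proves (a), and also (b) for $d=1$.

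\step{2} Let $d\ge2$ and $n=d-1$. The contexts are uniform on $\{-1,1\}^n$, and the maps are
\[
\phi_K(x,a)=\mathbf 1\{a=K\},\qquad\phi_m(x,a)=\bigl(\mathbf 1\{a=K\},\ \mathbf 1\{a=m\}\,x/\sqrt n\bigr)\quad(m<K).
\]
Put
\[
\Lambda=2\log(4T),\qquad\Delta=\frac{10^{-4}}{\sqrt\Lambda}\min\Bigl\{1,\frac{(K-1)\sqrt n}{R(1)}\Bigr\},\qquad N=\Bigl\lfloor\frac{80R(1)}{(K-1)\Delta}\Bigr\rfloor .
\]
Under $\PP_0$, arm $K$ has mean $\Delta/4$ and all others have mean zero. This problem has $d_*=1$. So for some $m<K$, the number $N_m$ of pulls of arm $m$ has expectation at most $4R(1)/((K-1)\Delta)$. Markov's inequality gives $\PP_0(N_m>N)\le0.05$.

Under $\PP_1$, we draw $w\sim\mathcal N(0,(\Delta^2/n)I)$ and change the reward law of arm $m$ to $\mathcal N(w\tp x_t,1-\Delta^2)$. Let $\bar\PP$ be the same as $\PP_1$, except that pulls of arm $m$ after the $N$th return $\mathcal N(0,1)$. Then $\bar\PP(N_m>N)=\PP_1(N_m>N)$.

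\step{3} We bound the divergence between the laws of the observed history under $\bar\PP$ and $\PP_0$. Under $\bar\PP$, the posterior of $w$ before round $t$ is Gaussian, with mean $\mu_t$ and covariance $\Sigma_t\preceq(\Delta^2/n)I$. Let $\Gamma_t=(\Delta^2/n)I-\Sigma_t$. Each of the first $N$ pulls of arm $m$ raises $\tr\Gamma_t$ by
\[
\frac{\|\Sigma_tx_t\|^2}{1-\Delta^2+x_t\tp\Sigma_tx_t}\le\frac{2\Delta^4}n .
\]
Other rounds leave it unchanged, so $\tr\Gamma_t\le\gamma:=2N\Delta^4/n$. The process $\mu_t$ is a martingale with $\E\|\mu_{T+1}\|^2=\E\tr\Gamma_{T+1}\le\gamma$. By Doob's inequality, $\Psi_t=\mu_t\mu_t\tp+\Gamma_t$ satisfies $\E\max_t\tr\Psi_t\le5\gamma$.

At one of these $N$ pulls, the conditional law of the reward is $\mathcal N(\mu_t\tp x_t,1-v)$, where $v=x_t\tp\Gamma_tx_t\le\Delta^2\le1/2$. Its divergence from $\mathcal N(0,1)$ is
\[
\tfrac12\bigl((\mu_t\tp x_t)^2-v-\log(1-v)\bigr)\le\tfrac12x_t\tp\Psi_tx_t .
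\]
For a unit vector $u$, Hoeffding's inequality gives $\E((u\tp x_t)^2-\Lambda)_+\le4e^{-\Lambda/2}=1/T$. The context $x_t$ is independent of $\Psi_t$. Diagonalizing $\Psi_t$, we obtain
\[
\E\bigl(x_t\tp\Psi_tx_t-\Lambda\tr\Psi_t\bigr)_+\le\E\tr\Psi_t/T .
\]
Whichever rounds the learner selects for its $N$ pulls, the chain rule now yields
\[
\KL(\bar\PP\|\PP_0)\le\tfrac12(\Lambda N+1)\,5\gamma\le\frac{10\Lambda N^2\Delta^4}n\le6.4\times10^{-4}.
\]
By Pinsker's inequality, $\PP_1(N_m>N)\le0.07$.

\step{4} We pass to problems that satisfy A1--A3. Given $w$, the coefficient vector for $\phi_m$ is $\theta=(\Delta/4,\sqrt n\,w)$. If $\|\theta\|>T$, use the problem $\PP_0$ instead. Otherwise, replace a context by the zero vector whenever $|w\tp x_t|>1$. For each $w$, the resulting problem satisfies A1--A3 with $d_*\le d$, and its contexts are independent and identically distributed. Since $\E\|\theta\|^2\le T\Delta^2$ and $w\tp x_t\sim\mathcal N(0,\Delta^2)$, the modified run can be coupled to agree with the run under $\PP_1$, except with probability
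\[
\Delta^2/T+2Te^{-1/(2\Delta^2)}\le0.01 .
\]

Let $Y\le T$ count the rounds with $w\tp x_t\ge\Delta/2$ under $\PP_1$, so that $\E Y\ge0.3T$. With probability at least $0.92$, the two runs agree and $N_m\le N$. On this event, the sum of the gaps of the played arms is at least $(\Delta/4)(Y-N)$. Averaging over $w$ gives
\[
R(d)\ge\frac\Delta4(0.3T-0.08T-N)\ge\frac{\Delta T}{20}-20R(1).
\]
Since $R(1)\le R(d)$, we conclude that $R(d)\ge\Delta T/420$, which is (b). \qed

\section{Proof of Theorem \ref{t3}}

For (a), take $B=d^{1/4}\sqrt{KT}\le T$ in Theorem \ref{t1} to obtain the upper bound. Theorem \ref{t2}(a) gives the lower bound $\sqrt{dT}/8$. By Theorem \ref{t2}(b), either $R_\pi(d)\gtrsim T$ or $R_\pi(d)^2\ge R_\pi(d)R_\pi(1)\gtrsim KT\sqrt d$. In both cases, $R_\pi(d)\gtrsim d^{1/4}\sqrt{KT}$.

For (b), we have $1/4\le R_\pi(1)\le2T$, so we can choose $B\in[1,T]$ within a factor $4$ of $R_\pi(1)$. The first inequality follows from Theorem \ref{t1} and the bound $\mathrm{Reg}\le2T$. The second follows from $R_\pi(d)\ge R_\pi(1)$ and the two parts of Theorem \ref{t2}. \qed

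\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Agarwal, A., Luo, H., Neyshabur, B., and Schapire, R. (2017). Corralling a band of bandit algorithms. \emph{COLT}.

Auer, P. (2002). Using confidence bounds for exploitation-exploration trade-offs. \emph{JMLR}, 3.

Carlen, E., Lieb, E., and Loss, M. (2006). An inequality of Hadamard type for permanents. \emph{Methods and Applications of Analysis}, 13.

Chu, W.,Li, L., Reyzin, L., and Schapire, R. (2011). Contextual bandits with linear payoff functions. \emph{AISTATS}.

Cohen, M., Musco, C., and Pachocki, J. (2016). Online row sampling. \emph{APPROX/RANDOM}.

Dunagan, J. and Vempala, S. (2004). Optimal outlier removal in high-dimensional spaces. \emph{JCSS}, 68.

Foster, D., Krishnamurthy, A., and Luo, H. (2019). Model selection for contextual bandits. \emph{NeurIPS}.

Foster, D., Krishnamurthy, A., and Luo, H. (2020). Open problem: Model selection for contextual bandits. \emph{COLT}.

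Foster, D. and Rakhlin, A. (2020). Beyond UCB: Optimal and efficient contextual bandits with regression oracles. \emph{ICML}.

Ingster, Y., Tsybakov, A., and Verzelen, N. (2010). Detection boundary in sparse regression. \emph{Electronic Journal of Statistics}, 4.

Jin, T. (2026). Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.

Kassraie, P., Emmenegger, N., Krause, A., and Pacchiano, A. (2023). Anytime model selection in linear bandits. \emph{NeurIPS}.

Kline, P., Saggio, R., and S{\o}lvsten, M. (2020). Leave-out estimation of variance components. \emph{Econometrica}, 88.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. \emph{NeurIPS}.

Krishnamurthy, S. K., Propp, A., and Athey, S. (2024). Towards costless model selection in contextual bandits: A bias-variance perspective. \emph{AISTATS}.

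Lattimore, T. (2015). The Pareto regret frontier for bandits. \emph{NeurIPS}.

Li, Y., Wang, Y., and Zhou, Y. (2019). Nearly minimax-optimal regret for linearly parameterized bandits. \emph{COLT}.

Lim, E. (2025). Convex regression with a penalty. arXiv:2509.19788.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning}, 2.

Marinov, T. and Zimmert, J. (2021). The Pareto frontier of model selection for general contextual bandits. \emph{NeurIPS}.

Moradipari, A., Turan, B., Abbasi-Yadkori, Y., Alizadeh, M., and Ghavamzadeh, M. (2022). Feature and parameter selection in stochastic linear bandits. \emph{ICML}.

Morozov, V. (1966). On the solution of functional equations by the method of regularization. \emph{Soviet Mathematics Doklady}, 7.

Tirinzoni, A., Pirotta, M., and Lazaric, A. (2023). On the complexity of representation learning in contextual linear bandits. \emph{AISTATS}.

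Zhu, Y. and Nowak, R. (2022). Pareto optimal model selection in linear bandits. \emph{AISTATS}.
\par}

\end{document}
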